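# A Frequency Cutoff for Exact Iterative Magnitude Pruning of Order-One Random Fourier Features at Proportional Width

Claude

*Autonomous unpublished manuscript*

## Abstract

SHRIMP (Xie, Shi, Schaeffer and Ward, 2021) compresses a random feature model by alternating pseudo-inverse fits with magnitude pruning. Its authors leave generalization bounds for this algorithm open. We prove lower bounds.

We consider order-one Fourier features in fixed dimension $d$, Gaussian data of variance $\gamma^2$, Gaussian weights of variance $\sigma^2$, and exact arithmetic. There are $N$ features and $m$ samples with $N/m\to\kappa$, and no round lands on the interpolation threshold. The target is any square-integrable function, observed with Gaussian noise that may be exponentially small.

For every fixed pruning rate $p$, the iterates with $o(N)$ features contain no frequency beyond $\sigma\sqrt{2\log^+\kappa}+o(1)$. If $\kappa<1$ or $p\le 1/(3d\kappa^2)$, the frequencies in these iterates all tend to zero, whatever the target. As a consequence, for large $\gamma\sigma$ there is a one-neuron target for which SHRIMP needs order $\gamma^2\sigma^2$ features, while random pruning needs order $\gamma\sigma$. This last bound also holds without noise.

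## 1 Introduction

Xie et al. (2021) fit low-order functions with SHRIMP. It draws random features with sparse weights, fits them by the pseudo-inverse, deletes a fraction of those with the smallest coefficients, and repeats. In their experiments it finds small, accurate models. Their generalization theory concerns a different estimator, thresholded basis pursuit. They propose studying the spectrum of the pruned Gram matrix as a route to guarantees for SHRIMP itself.

Pruning by magnitude presumes that a small coefficient marks an unimportant feature. For oversampled Fourier features and exact fits, we show that it can instead mark a feature with few neighbors in frequency. Such features lie in the tails of the weight distribution, and they are deleted first even when they match the target.

Our contributions are listed below. They hold in the setting of Section 2: order one, fixed dimension, $N/m\to\kappa$, exact arithmetic, and either Gaussian label noise or a noiseless trigonometric target in one variable. In the noiseless case they concern the features of that variable.

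1. We compute the size of the first-round coefficients on the exponential scale. They are exponentially small beyond the frequency $\sigma\sqrt{2\log^+\kappa}$, and this edge is exact. At no pruning rate do the iterates with $o(N)$ features reach beyond it.
2. If $\kappa<1$ or $p\le1/(3d\kappa^2)$, SHRIMP is a low-pass filter. In each fixed round it keeps the lowest frequencies of each coordinate, up to $o(N)$ exceptions.
3. We give a lower bound on the test error of iterates with a fixed number $s$ of features, attained when $d=1$ in the low-pass regime. With noise, the worst-case squared error over the $\rho$-norm unit ball and over $\gamma\sigma$ is at least of order $s^{-1/2}$. Random features achieve $s^{-1}$.

### 1.1 Related Work

**Sparse random feature models.** Hashemi et al. (2021), Chen and Schaeffer (2021) and Saha et al. (2022) analyze $\ell_1$ and hard-thresholding estimators under conditions that make small column submatrices well conditioned. We fix $\gamma\sigma$ and let the width grow, so the feature matrix is ill conditioned. Ming and Yu (2025) study approximation and ill-conditioning of unpruned random Fourier features in one dimension.

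**Magnitude pruning.** Elesedy et al. (2020) prove support recovery for iterative magnitude pruning in linear models under a nullspace condition. Ament and Gomes (2021) give guarantees for backward elimination and magnitude pruning in terms of the smallest singular value. Srinivas et al. (2022) give a linear counterexample for one-shot pruning. The lower bounds of Yehudai and Shamir (2019) and Ferré et al. (2026) show that certain ReLU networks contain no good subnetwork. In our example a one-neuron winning ticket exists, and the algorithm deletes it. We know of no earlier determination of the features SHRIMP selects in the Gaussian Fourier model.

**Borrowed tools.** The constrained equilibrium problem for discrete orthogonal polynomials is due to Rakhmanov (1996) and Dragnev and Saff (1997). Mixtures of arcsine laws appear in Kuijlaars and Van Assche (1999) and Ledoux (2005). Our coefficient vectors are only close to combinations of $o(N)$ orthogonal polynomials, on adaptively chosen nodes, so we prove the asymptotics we need directly. We also use the polynomial flat limit of kernel methods (Driscoll and Fornberg, 2002), a row-distance argument in the style of Rudelson and Vershynin (2008), sample compression (Littlestone and Warmuth, 1986), and sign regularity of the Gaussian kernel (Karlin, 1968).

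### 1.2 Notation

We write $A^\dagger$ for the pseudo-inverse, $A_S$ for a column submatrix, and $\log^+=\max(\log,0)$. The standard normal density is $\varphi$, and $F(a)=\int_{-a}^a\varphi$. A Poisson variable of mean $\lambda$ is $\mathrm{Poi}(\lambda)$.

## 2 Preliminaries

**Definition 2.1 (Order-one features).** Fix $d\ge1$ and $\gamma,\sigma>0$. For each coordinate $\ell\in[d]$, draw $n$ independent weights $\omega_{\ell j}\sim\rho=\mathcal N(0,\sigma^2)$. The features $x\mapsto e^{\mathrm i\omega_{\ell j}x_\ell}$ form *block* $\ell$, and $N=dn$. The matrix $A\in\mathbb C^{m\times N}$ evaluates them at $m$ independent samples from $\mu=\mathcal N(0,\gamma^2I_d)$. We let $n\to\infty$ with $N/m\to\kappa\in(0,\infty)$.

These are the $q$-sparse features of Xie et al. with $q=1$, and with the activation used in their theory.

**Definition 2.2 (Labels).** We allow two models.

- **(L1)** $y_i=f(x^{(i)})+e_i$, with $f\in L^2(\mu)$ fixed and independent $e_i\sim\mathcal N(0,\nu^2)$. Here $e^{-n}\le\nu=O(1)$. Every block is called *covered*.
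- **(L2)** $y_i=f(x^{(i)})$, with $f(x)=\sum_{j=1}^H\alpha_je^{\mathrm i\xi_jx_1}$ fixed and $H\ge1$. The $\alpha_j$ are nonzero, and the $\xi_j$ are real, distinct and nonzero. Only block 1 is called *covered*.

The test error of $g$ is $R(g)=\|f-g\|^2_{L^2(\mu)}$.

## 3 Iterative Magnitude Pruning with Exact Refits

Fix $p\in(0,1)$ and let $S_0$ contain all features. In round $t$, SHRIMP computes $c^t=A_{S_t}^\dagger y$, which defines a function $f_t$. It then keeps the $N_{t+1}=\lfloor(1-p)N_t\rfloor$ features with largest $|c^t_j|$, where $N_t=|S_t|$. Ties are broken arbitrarily. Throughout, we assume

$$\kappa(1-p)^t\neq1\qquad\text{for all integers }t\ge0 .$$

Our analysis shows that the coefficients in a block are close to a polynomial in $\omega$ of some high degree. They are also nearly orthogonal to all polynomials of slightly lower degree. These two properties determine their size on the exponential scale, with no further reference to the labels.

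## 4 Theoretical Analysis

All proofs are in the appendix. Put $b_\kappa=\sigma\sqrt{2\log^+\kappa}$. We call the case

$$\kappa<1\qquad\text{or}\qquad p\le\frac1{3d\kappa^2}$$

the *low-pass regime*. Set $b_*=0$ in that regime and $b_*=b_\kappa$ otherwise.

**Theorem 1 (Frequencies Kept by SHRIMP).** *In the setting of Sections 2 and 3, let $\ell$ be a covered block.*

*(a) For every $\varepsilon>0$, all but $o_P(n)$ first-round coefficients in the block satisfy*

$$\left|\frac1n\log\frac{|c^0_{\ell j}|}{\|c^0_\ell\|}+I_\kappa\Big(\frac{\omega_{\ell j}}\sigma\Big)\right|\le\varepsilon,\qquad I_\kappa(x)=\int_{b_\kappa/\sigma<u<|x|}\operatorname{arccosh}\Big(\frac{|x|}u\Big)\,u e^{-u^2/2}\,du .$$

*(b) Let $s_n=o(n)$. In all iterates with $N_t\le s_n$, all weights of the block satisfy $|\omega_{\ell j}|\le b_*+o_P(1)$.*

*(c) In the low-pass regime, fix $t$ and let $n_\ell^t$ be the number of features of the block in $S_t$. Up to $o_P(n)$ exceptions, they are the $n_\ell^t$ features of the block with smallest $|\omega_{\ell j}|$.*

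The initial weights reach $(1+o_P(1))\sigma\sqrt{2\log N}$, so the cutoff replaces the width $N$ by the ratio $N/m$. When $d=1$, part (c) specifies the mask, up to $o_P(n)$ features, without the data or the labels. When $d>1$, it does not specify how many features each block keeps.

**Corollary 1.1 (Test Error of Sparse Iterates).** *Fix $s\ge1$.*

*(a) Let $f(x)=e^{\mathrm i\xi x_1}$ with $\xi>b_*$, under (L1) or (L2). Every iterate with $N_t\le s$ has*

$$R(f_t)\ \ge\ \Pr\big[\mathrm{Poi}\big(\gamma^2(\xi-b_*)^2\big)\ge s\big]-o_P(1).$$

*(b) Let $d=1$, in the low-pass regime, with any target from Definition 2.2. An iterate with exactly $s$ features converges in $L^2(\mu)$, in probability, to the projection of $f$ on the polynomials of degree less than $s$. In this case (a) is an equality.*

For example, take $\xi=b_\kappa+\sigma$ and $\gamma\sigma\ge1$, and consider three ways of pruning.

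- The single feature nearest to the target has error $o_P(1)$.
- Among $C_{\kappa,\varepsilon}\,d\gamma\sigma$ randomly chosen features, one lies in block 1 and within $\varepsilon/\gamma$ of $\xi$ with probability at least $1-\varepsilon$. Their least-squares fit then has error at most $\varepsilon^2+o_P(1)$.
- Every SHRIMP iterate with at most $\gamma^2\sigma^2/2$ features has error at least $1-e^{-\gamma^2\sigma^2/8}-o_P(1)$.

The zero function has error $1$. The last bound holds for every admissible $\kappa$ and $p$, and for any validation rule that chooses among those iterates.

Xie et al. work with functions $\int\alpha(\omega)e^{\mathrm i\omega x}d\omega$ whose $\rho$-norm $\sup|\alpha/\rho|$ is bounded. If a function of one coordinate has $\rho$-norm one, the span of $s$ random features approximates it with expected squared error at most $d/s$. This is the standard Monte Carlo bound (Rahimi and Recht, 2008), and it holds for every $\gamma\sigma$. SHRIMP has no such guarantee.

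**Corollary 1.2 (Failure of the Monte Carlo Rate).** *Given $d,\kappa,p$, there are $c>0$ and $s_0$ with the following property. Fix $s\ge s_0$, let $\gamma^2\sigma^2=2s$, and take the target*

$$f(x)=\int_{b_\kappa+\sigma}^\infty e^{\mathrm i\omega x_1}\rho(\omega)\,d\omega ,$$

*which has $\rho$-norm one. Under (L1), every iterate with $N_t\le s$ has $R(f_t)\ge c\,s^{-1/2}-o_P(1)$.*

This does not contradict the bounds of Xie et al., which concern basis pursuit and, for $q=1$, require $\gamma\sigma$ of order at least $s$.

**Remark 1.1 (The top eigenvalue).** Xie et al. observe that $\lambda_{\max}(A_{S_t}A_{S_t}^*/N_t)$ decreases in their experiments, and suggest that this helps explain SHRIMP's accuracy. Under (L1) in the low-pass regime, it ends at its largest possible value. Indeed, Theorem 1(b) and the Rayleigh quotient at the all-ones vector give $(1-o_P(1))m$ whenever $1\le N_t\le s_n$.

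## 5 Discussion

A guarantee that SHRIMP competes with the best subnetwork, or even with a random one, must exclude the setting above. Four restrictions of our results matter.

1. The fits are exact. The feature matrix has superexponentially small singular values, which a floating-point solver does not resolve. Our results therefore do not conflict with the published experiments, which also use separate sine and cosine features.
2. The dimension and the ratio $\kappa$ are fixed, and $q=1$.
3. The error bounds concern sparse iterates. Denser iterates may be accurate.
4. The edge $b_\kappa$ is exact for the first fit. Outside the low-pass regime, we do not show that the sparse iterates reach it.

It remains open how much ridge regularization removes the cutoff, and what shape the cutoff takes when $q\ge2$.

## References

- Ament, Gomes (2021). On the optimality of backward regression: sparse recovery and subset selection. ICASSP.
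- Brudnyi, Ganzburg (1973). On an extremal problem for polynomials in $n$ variables. Math. USSR Izv. 7.
- Chen, Schaeffer (2021). Conditioning of random feature matrices. arXiv:2110.11477.
- Dragnev, Saff (1997). Constrained energy problems with applications to orthogonal polynomials of a discrete variable. J. Anal. Math. 72.
- Driscoll, Fornberg (2002). Interpolation in the limit of increasingly flat radial basis functions. Comput. Math. Appl. 43.
- Elesedy, Kanade, Teh (2020). Lottery tickets in linear models. arXiv:2007.08243.
- Ferré, Giroire, Mallmann-Trenn, Natale (2026). Structured vs. unstructured pruning: an exponential gap. arXiv:2603.02234.
- Hashemi, Schaeffer, Shi, Topcu, Tran, Ward (2021). Generalization bounds for sparse random feature expansions. arXiv:2103.03191.
- Karlin (1968). *Total Positivity.* Stanford University Press.
- Kuijlaars, Van Assche (1999). The asymptotic zero distribution of orthogonal polynomials with varying recurrence coefficients. J. Approx. Theory 99.
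- Ledoux (2005). Differential operators and spectral distributions of invariant ensembles from the classical orthogonal polynomials: the discrete case. Electron. J. Probab. 10.
- Littlestone, Warmuth (1986). Relating data compression and learnability. Manuscript.
- Ming, Yu (2025). Spectral convergence of random feature method in one dimension. arXiv:2507.07371.
- Rahimi, Recht (2008). Weighted sums of random kitchen sinks. NIPS.
- Rakhmanov (1996). Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. Sb. Math. 187.
- Rudelson, Vershynin (2008). The Littlewood–Offord problem and invertibility of random matrices. Adv. Math. 218.
- Saha, Schaeffer, Tran (2022). HARFE: hard-ridge random feature expansion. arXiv:2202.02877.
- Srinivas et al. (2022). Cyclical pruning for sparse neural networks. arXiv:2202.01290.
- Xie, Shi, Schaeffer, Ward (2021). SHRIMP: sparser random feature models via iterative magnitude pruning. arXiv:2112.04002.
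- Yehudai, Shamir (2019). On the power and limitations of random features for understanding neural networks. NeurIPS.

# Appendix

Appendix A collects the probabilistic estimates. Appendix B reduces each fit to a space of polynomials, and Appendix C estimates the elements of that space. Appendix D proves the results of Section 4.

## A Conventions and Good Events

Rescale so that $\sigma=1$. Put

$$L=\log n,\qquad \Lambda=e^{n\sqrt L},\qquad r=\lceil nL^{-1/4}\rceil .$$

Write $X\lesssim Y$ if $X\le\Lambda^CY$ for a constant $C$. Then $n^r$ exceeds every fixed power of $\Lambda$, while $L^{O(r)}=e^{o(n)}$. For $s\le3n$ we have $n^s\lesssim s!\lesssim n^s$. Hence, for $|\omega|,|x|\le L$, dropping the Taylor terms of $e^{\mathrm i\omega x}$ of degree at least $s$ causes an error $\lesssim n^{-s}$.

Each event in this appendix has probability tending to one, and we use countably many. Every subsequence therefore has a further subsequence along which, almost surely, each event holds for all large $n$. To prove convergence in probability, it suffices to argue deterministically along such a sequence. We pass to further subsequences freely.

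**Regularity.** Union and Chernoff bounds give the following.

- All weights and data coordinates lie in $[-L,L]$.
- The weights of a block, together with $0$ and the $\xi_j$, are $n^{-3}$-separated. So are the $m$ values of each data coordinate.
- An interval of length $\delta$ contains at most $C(n\delta+L)$ points of any one of these families.
- In each block, the empirical law of the weights tends to $\varphi$ and has bounded second moment.

Integrating the counting bound gives, for $z\in\mathbb C$ and $0<\delta\le1$,

$$\sum_{j:\,|z-\omega_j|\ge n^{-3}/2}\log^+\frac{\delta}{|z-\omega_j|}\le C(n\delta+L^2).\tag{1}$$

The same holds for each data coordinate. Consequently, the Lagrange polynomials on any subset of one of these families have coefficients $\lesssim1$.

**Noise.** Under (L1), we have $\|y\|\le e^n$ and

$$|(A_S^\dagger y)_j|\ge\nu\Lambda^{-1}\,\|\text{row }j\text{ of }A_S^\dagger\|\qquad\text{for all }S\text{ and }j\in S.\tag{2}$$

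Indeed, given $A$ and the data, each inequality fails with probability $O(1/\Lambda)$, and $N2^N/\Lambda\to0$.

For $K=(K_1,\dots,K_d)$, let $|K|=\sum K_\ell$. Let $X_K$ be the $m\times(1+|K|)$ matrix that evaluates $1$ and the monomials $x_\ell^s$, $1\le s\le K_\ell$, at the data.

**Lemma 2.** *With probability tending to one, the following holds for all $K$ whose entries are multiples of $r$ in $[0,2n]$. The matrix $X_K$ has full rank, and its smallest singular value is $\gtrsim1$.*

*Proof.* Let $D=\min(m,1+|K|)$. It suffices to treat a $D\times D$ submatrix $X$ obtained by keeping the first $D$ rows and lowering some degrees.

For each row $i$, choose a real additive polynomial $Q_i$ in the column space that has unit coefficient norm and vanishes at the other $D-1$ points. Choose it as a function of those points only. Call row $i$ *good* if $|Q_i(x^{(i)})|\ge1/\Lambda$.

The inequality of Brudnyi and Ganzburg (1973) states that

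$$\sup_W|Q|\le(4d|W|/|W'|)^{2n}\sup_{W'}|Q|$$

for a real polynomial $Q$ of degree at most $2n$, a convex body $W\subset\mathbb R^d$ and a measurable $W'\subset W$. Take $W=[-L,L]^d$. Restricting $Q_i$ to a coordinate axis shows that $\sup_W|Q_i|\ge e^{-Cn}$. So a row is bad with probability at most $e^{-\sqrt L/3}$. By Markov's inequality and a union bound over the $O(L^{d/4})$ choices of $K$, at most $D/d$ rows are bad.

Let $\lambda\in\mathbb C^D$. Pairing $X^{\mathsf T}\lambda$ with the coefficients of $Q_i$ gives $|\lambda_i|\le\Lambda\|X^{\mathsf T}\lambda\|$ for good $i$. Some coordinate has degree at least $(D-1)/d$ in $X$. Pairing with the Lagrange polynomials of the bad points in that coordinate gives $|\lambda_i|\lesssim\|X^{\mathsf T}\lambda\|$ for bad $i$. ∎

For a subset $T$ of one block and integers $k_-<k_+\le|T|$, define

$$E(T)=\Big\{Q:\ \deg Q<k_+,\ \ \sum_{j\in T}Q(\omega_j)\,\omega_j^s=0\ \text{ for }0\le s<k_-\Big\}.$$

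This space has dimension $k_+-k_-$. We identify a polynomial with its vector of values on $T$, and call the weights *nodes*.

For another subset $Z_0$ of the block, let $U(T,Z_0)$ be the set of $x\in\mathbb R$ with the following property. As a functional on $E(T)$, evaluation at $x$ is a combination of the evaluations at the nodes of $Z_0$, with coefficients of modulus at most one.

**Lemma 3.** *Fix $\zeta>0$ and an interval $J$. With probability tending to one, there are no $k_\pm$ and disjoint subsets $T,Z_0,Z_1$ of a block such that $|Z_1|\ge\zeta n$, the set $U(T,Z_0)\cap J$ has Lebesgue measure at most $5^{-1/\zeta}$, and this set contains all nodes of $Z_1$.*

*Proof.* The set $U(T,Z_0)$ is independent of the nodes of $Z_1$, and $\varphi\le1$. A union bound gives failure probability at most $d(n+1)^24^n5^{-n}$. ∎

We use Lemma 3 for all rational $\zeta$ and all $J$ with rational endpoints.

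## B Reduction to Polynomials

Let $S$ be any set of features with $\big||S|-m\big|\ge\varepsilon n$, and let $n_\ell$ be its block sizes. If $|S|>m$, define $k$ by $\sum_\ell\min(n_\ell,k)=m$, so that $k\ge m/d$. If $|S|<m$, put $k=n$. Set $k_\ell=\min(n_\ell,k)$. Call a block *small* if $n_\ell\le k$ and *large* otherwise.

Let $w(\omega)=\omega$ under (L1), and $w(\omega)=\omega\prod_j(\omega-\xi_j)$ under (L2).

**Proposition 4.** *Let $c=A_S^\dagger y$, and let $\ell$ be a covered block with $n_\ell\ge\varepsilon n$. Let $T$ be the part of $S$ in this block. For a constant $C$, put*

$$k_-=\lfloor k_\ell-Cr\rfloor,\qquad k_+=\min(n_\ell,\lceil k_\ell+Cr\rceil).$$

*Then $v=(w(\omega_{\ell j})c_{\ell j})_{j\in T}$ is nonzero and lies within $n^{-r/2}\|v\|$ of $E(T)$.*

*Proof.* Write $M_{\ell,s}(u)=\sum_ju_{\ell j}\omega_{\ell j}^s$. In Steps 1 and 2, $\ell$ ranges over all blocks.

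**Step 1: the pseudo-inverse.** Suppose $|S|>m$. Let $K_\ell$ be the largest nonnegative multiple of $r$ not exceeding $\min(n_\ell-r,\ k+(2d+1)r)$, or $0$ if there is none. Then $K_\ell\ge k_\ell-2r$. The largest block has $n_\ell\ge k+\varepsilon n/d$, so its $K_\ell$ is at least $k+2dr$. Hence $|K|\ge m$.

For $1\le s\le K_\ell$, choose $u$ on block $\ell$ with $\mathrm i^{s'}M_{\ell,s'}(u)/s'!=\delta_{ss'}$ for all $s'<n_\ell$. Then $\|u\|\lesssim n^s$, and

$$\|A_Su-x_\ell^s\|\lesssim n^{s-n_\ell}\le n^{-r}.$$

The largest block reproduces the constant column in the same way. Thus $X_K=A_SY+Y'$ with $\|Y\|\le n^{k+O(r)}$ and $\|Y'\|\lesssim n^{-r}$. By Lemma 2, $A_S$ has rank $m$, and for a constant $C_1$,

$$\|A_S^\dagger\|\le n^{k+C_1r}.\tag{3}$$

**Step 2: moments.** Now choose multiples of $r$ with $K_\ell\in[n_\ell+r,\ n_\ell+2r)$ for small blocks and $K_\ell\in(k-(2d+1)r,\ k-2dr]$ for large blocks. Then $|K|<m$. For any $u$, Taylor expansion of $A_Su$ and Lemma 2 give

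$$n^{-s}|M_{\ell,s}(u)|\lesssim\Delta:=\|A_Su\|+\sum_{\ell'}n^{-K_{\ell'}}\|u_{\ell'}\|\qquad(1\le s\le K_\ell).$$

In a small block, the moments of orders $1,\dots,n_\ell$ determine $u_\ell$ and give $\|u_\ell\|\lesssim n^{n_\ell}\Delta$. The small blocks therefore contribute $\lesssim n^{-r}\Delta$ to $\Delta$, and their terms can be absorbed. With

$$\tau(u)=\|A_Su\|+n^{-k}\|u\|\,\mathbf 1_{|S|>m},$$

we obtain

$$|M_{\ell,s}(u)|\le\tau(u)\,n^{s+O(r)}\qquad\big(1\le s\le k_\ell-(2d+1)r\big).\tag{4}$$

The argument also shows that $A_S$ is injective when $|S|<m$. In both cases its rank is $\sum_\ell k_\ell$.

**Step 3: model (L1).** By (3), $\tau(c)\le n^{O(r)}$. We claim that $\|c_\ell\|\ge n^{k_\ell-O(r)}$.

Put $C_2=d(C_1+2)$. Choose a unit vector $z$ in the range of $A_S$ that is orthogonal to

- the monomials $x_\ell^s$ with $0\le s\le k_\ell-C_2r$;
- the columns of every other small block;
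- the monomials $x_{\ell'}^s$ with $0\le s\le k+(C_1+1)r$, for every other large block $\ell'$.

There are fewer constraints than the rank, so $z$ exists. For $u=A_S^\dagger z$, Taylor expansion and (3) give

$$1=\langle A_Su,z\rangle\lesssim n^{-k_\ell+C_2r}\|u_\ell\|+n^{-r}.$$

So some row of $A_S^\dagger$ in block $\ell$ has norm at least $n^{k_\ell-O(r)}$. The claim follows from (2).

**Step 4: model (L2).** Here $\ell=1$. Put $\beta_s=\sum_j\alpha_j\xi_j^s$, and choose $\tilde c$ on block 1 with $M_{1,s}(\tilde c)=\beta_s$ for $s<n_1$. Then $\|\tilde c\|\lesssim1$ and $\|y-A_S\tilde c\|\lesssim n^{-n_1}$. We have

$$c=A_S^\dagger A_S\tilde c+A_S^\dagger(y-A_S\tilde c),$$

so (3) gives $\tau(c-\tilde c)\le n^{-k_1+O(r)}$. By (4),

$$|M_{1,s}(c)-\beta_s|\le n^{s-k_1+O(r)}$$

in the range stated there. Some $\beta_s$ with $1\le s\le H$ is nonzero, so $\|c_1\|\gtrsim1$. If block 1 is large, then also $\|c\|\le n^{O(r)}$.

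**Step 5: conclusion.** Use (4) and Step 3 under (L1). Use Step 4 and $w(\xi_j)=0$ under (L2). In both models, for $C$ large,

$$\Big|\sum_{j\in T}v_j\,\omega_{\ell j}^s\Big|\le n^{-r}\|c_\ell\|\qquad(0\le s<k_-).$$

Moreover $\|v\|\ge n^{-O(1)}\|c_\ell\|>0$. A polynomial of degree less than $k_-$ with unit norm on $T$ has coefficients $\lesssim1$. So the projection of $v$ on the polynomials of degree less than $k_-$ has norm $\lesssim n^{-r}\|v\|$.

If the block is small, then $k_+=n_\ell$, and $v$ is a polynomial of degree less than $k_+$. If it is large, Steps 3 and 4 give $\|c\|\le n^{O(r)}\|c_\ell\|$. By (3), $c=A_S^*\lambda$ with $\|\lambda\|\le n^{k+O(r)}\|c_\ell\|$. Expand

$$c_{\ell j}=\sum_i\lambda_i\exp\big(-\mathrm i\omega_{\ell j}x^{(i)}_\ell\big)$$

to degree $k+Cr/2$. For $C$ large, this shows that the distance from $v$ to the polynomials of degree less than $k_+$ is $\lesssim n^{-r}\|v\|$. ∎

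## C The Size of the Coefficients

### C.1 The limiting measure

For $a\in(0,\infty]$, let $\varphi_a=\varphi\mathbf 1_{[-a,a]}$. Let $\mathrm{Arc}_u$ be the law of $u\cos\Theta$ with $\Theta$ uniform on $[0,2\pi]$. Then $\varphi_a=\int\mathrm{Arc}_u\,dG(u)$, where

$$G((b,a))=\Psi_a(b):=2\int_b^a\frac{t\,\varphi(t)}{\sqrt{t^2-b^2}}\,dt=e^{-b^2/2}F\big(\sqrt{a^2-b^2}\big).\tag{5}$$

To see this, write $\varphi_a$ as a mixture of the uniform laws on $[-t,t]$, with mixing measure $-2t\,d\varphi_a(t)$. The uniform law on $[-t,t]$ is the law of the first coordinate of a uniform point on the sphere of radius $t$ in $\mathbb R^3$. The distance of this point from the third axis exceeds $b$ with probability $\sqrt{1-b^2/t^2}$. Integration by parts gives (5).

The function $\Psi_a$ decreases continuously and strictly from $F(a)$ to $0$. Given $\theta\in(0,F(a)]$, define $b\in[0,a)$ by $\Psi_a(b)=\theta$, and put

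$$\eta=\int_{u>b}\mathrm{Arc}_u\,dG(u),\qquad V(x)=\int\log|x-t|\,d\eta(t).$$

The measure $\eta$ has mass $\theta$, charges every neighborhood of $0$, and equals $\varphi_a$ outside $[-b,b]$. On $(-b,b)$, the ratio $d\eta/d\varphi_a$ is continuous and less than one.

The logarithmic potential of $\mathrm{Arc}_u$ equals $\log(u/2)$ on $[-u,u]$ and $\log(u/2)+\operatorname{arccosh}(|x|/u)$ outside. Therefore

$$I(x):=V(x)-V(0)=\int_{b<u<|x|}\operatorname{arccosh}(|x|/u)\,dG(u).\tag{6}$$

This function is continuous, vanishes on $[-b,b]$, and increases strictly in $|x|$ beyond $b$.

**Lemma 5.** *If $b>0$, then $F(a)-F(b)\ge\theta^2/\sqrt5$.*

*Proof.* Substitute $u=\sqrt{t^2-b^2}$. Then $\theta=2\int\varphi(t)\,du$ and $F(a)-F(b)=2\int\varphi(t)(u/t)\,du$, over the same range.

For $M>1$ we have $1\le(1-Mu/t)_++Mu/t$. The first term is convex in $u$, equals $1$ at $u=0$, and vanishes from $u=b/\sqrt{M^2-1}$ onward. Since $\varphi(t)\le\varphi(b)$ and $b\varphi(b)\le1/4$,

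$$\theta\le\frac1{4\sqrt{M^2-1}}+M\big(F(a)-F(b)\big).$$

Take $\sqrt{M^2-1}=1/(2\theta)$ and use $\theta\le1$. ∎

### C.2 The profile

**Proposition 6.** *Let $T$ be a subset of one block with $|T|/n\to F(a)>0$ and $\max_T|\omega_j|\le a+o(1)$. Suppose that $k_\pm/n\to\theta>0$, that $k_+\le|T|$, and that $h=k_+-k_-$ satisfies $1\le h=O(r)$. Every sequence of unit vectors $v\in E(T)$ satisfies the following.*

*(i) For each fixed $u$, $\ \max_{|\omega_j|\ge u}|v_j|\le e^{-nI(u)+o(n)}$.*

*(ii) For each $\varepsilon>0$, all but $o(n)$ indices $j\in T$ have $|v_j|\ge e^{-nI(\omega_j)-\varepsilon n}$.*

*Proof.* The hypotheses imply that $n^{-1}\sum_{j\in T}\delta_{\omega_j}\to\varphi_a$.

**Step 1: interpolation sets.** Keep each node of $T$ independently with probability $(d\eta/d\varphi_a)(\omega_j)$, taken to be one when $|\omega_j|\ge b$. With probability tending to one, the counting measure of the kept nodes, divided by $n$, is asymptotic to $\eta$. Fix such an outcome.

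Add $o(n)$ nodes, or delete the $o(n)$ of smallest modulus, to obtain a set $B$ of size $k_-$. Add $h$ more nodes to obtain $B'\supset B$ of size $k_+$. Every node of $T\setminus B$ has modulus at most $b+o(1)$.

Given a set of order $n$ nodes in a compact subinterval of $(-b,b)$, we may also arrange that $B'$ omits a fixed positive fraction of it. This follows from Hoeffding's inequality, since the keeping probability there is bounded away from one.

Let $\pi_B(z)=\prod_{j\in B}(z-\omega_j)$. Let $\tilde\pi_B(x)$ be the same product without the factor of modulus less than $n^{-3}/2$, if there is one. In particular, $\tilde\pi_B(\omega_j)=\pi_B'(\omega_j)$ for $j\in B$. Uniformly in $x\in\mathbb R$,

$$n^{-1}\log|\tilde\pi_B(x)|=V(x)+o(1)\log(2+|x|),\tag{7}$$

and likewise for $B'$.

To prove (7), replace $|x-t|$ by $\max(|x-t|,\delta)$. By (1), this costs $O(\delta)+o(1)$. The functions $t\mapsto\log\max(|x-t|,\delta)-\log(2+|x|)$ are uniformly Lipschitz and bounded in modulus by $C_\delta+\log(1+|t|)$. So their integrals converge uniformly in $x$. Now let $\delta\to0$.

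Since $V(x)\sim\theta\log|x|$ at infinity, (7) implies

$$\min_{|x|\ge u}|\tilde\pi_B(x)|\ge e^{nV(u)-o(n)}\qquad\text{for each fixed }u\ge0,\tag{8}$$

and likewise for $B'$.

**Step 2: the upper bound.** Let $Q\in E(T)$ take the values $\overline{v_j}$, and put $\Gamma(z)=\sum_{j\in T}v_j/(z-\omega_j)$. Orthogonality gives $\Gamma(z)=O(z^{-k_--1})$ at infinity. Hence

$$g_1=e^{nV(0)}\,Q/\pi_{B'}\qquad\text{and}\qquad g_2=e^{-nV(0)}\,\pi_B\,\Gamma$$

both vanish at infinity. Their poles are simple and lie at nodes of $B'$ and of $T\setminus B$, respectively. By (7) and (8), all residues have modulus at most $e^{o(n)}$. Thus each function is bounded by $e^{o(n)}$ divided by the distance to its set of poles.

For $j\in B$ we have

$$g_2(\omega_j)=e^{-nV(0)}\pi_B'(\omega_j)\,v_j.\tag{9}$$

Together with (8) and the separation of the nodes, this proves (i) for $u>b$. For $u\le b$, (i) is trivial.

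**Step 3: both bounds are attained at a common point.** The function $Q\Gamma/(1+z^2)^h$ is $O(z^{-2})$ at infinity, so its residues sum to zero. Those on the real line sum to

$$\sum_j\frac{|v_j|^2}{(1+\omega_j^2)^h}\ge(1+L^2)^{-h}=e^{-o(n)}.$$

So there is a point $z_0$ on one of the circles $|z\pm\mathrm i|=1/2$ with $|Q(z_0)\Gamma(z_0)|\ge e^{-o(n)}$. Now $g_1g_2=Q\Gamma/\pi_{B'\setminus B}$, and $|\pi_{B'\setminus B}(z_0)|\le(2+L)^h$. Each of $|g_1(z_0)|$ and $|g_2(z_0)|$ is at most $e^{o(n)}$, so

$$|g_1(z_0)|\ge e^{-o(n)},\qquad |g_2(z_0)|\ge e^{-o(n)}.\tag{10}$$

The fraction of nodes near $\pm b$ or far from the origin can be made arbitrarily small. It therefore suffices to prove (ii) for the nodes in a compact interval $J$ with rational endpoints that avoids $\pm b$.

**Step 4: $J$ outside $[-b,b]$.** By symmetry, take $J\subset(b,\infty)$. Let $\Omega$ be the complement of a thin closed neighborhood of $(-\infty,b]$, containing $J$ and both circles. On $\Omega$, the function $g_2$ is analytic and bounded by some $M_n=e^{o(n)}$.

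By the Riesz decomposition, $\log(M_n/|g_2|)$ is a nonnegative harmonic function plus the sum of the Green functions of $\Omega$ at the zeros of $g_2$. By (10), its value at $z_0$ is $o(n)$.

Fix a domain $\Omega'\Subset\Omega$ that contains $J$ and both circles. Each zero in $\Omega'$ contributes at least a positive constant at $z_0$, so there are $o(n)$ such zeros. The remaining terms are nonnegative and harmonic in $\Omega'$. By Harnack's inequality, they total $o(n)$ on $J$. Hence

$$-\log|g_2(x)|\le o(n)+\sum_{z\in\Omega':\,g_2(z)=0}\log^+\frac1{|x-z|}\qquad(x\in J).$$

Discard the $o(n)$ nodes within $n^{-3}/2$ of one of these zeros. By (1), the right side summed over the other nodes in $J$ is $o(n^2)$. So $|g_2(\omega_j)|\ge e^{-\varepsilon n/2}$ at all but $o(n)$ nodes in $J$. Equations (7) and (9) give (ii) on $J$.

**Step 5: $J\subset(-b,b)$.** Here $I=0$. Suppose that, along a subsequence, a set $Z$ of order $n$ nodes in $J$ has $|v_j|\le e^{-\varepsilon n}$. Choose $B'$ in Step 1 so that $Z'=Z\setminus B'$ has at least $\zeta n+h$ elements, for some rational $\zeta>0$.

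We first show that $Q$ is small only on a set of small measure. Let $\mathsf P$ be the harmonic measure on $\mathbb R$ seen from $z_0$. The poles of $g_1$ are real, so Jensen's inequality in the half-plane gives

$$\int\log|g_1|\,d\mathsf P\ge\log|g_1(z_0)|\ge-o(n).$$

Step 2 gives $\int\log^+|g_1|\,d\mathsf P=o(n)$, because $\log^+$ of the reciprocal distance to the nodes has integral $O(L)$. Thus $\int\big|\log|g_1|\big|\,d\mathsf P=o(n)$. With (7), this yields

$$\mathrm{Leb}\{x\in J:\ |Q(x)|\le e^{-\varepsilon n/2}\}\to0.\tag{11}$$

Next we remove the dependence on $Z'$. Put $T'=T\setminus Z'$, which contains $B'$. Lagrange interpolation on $B'$, with (7) and (8), gives

$$\sup_J|P|\le e^{o(n)}\|P\|_{\ell^2(T')}\qquad(\deg P<k_+).\tag{12}$$

Let $P$ be the $\ell^2(T')$-projection of $Q$ on the polynomials of degree less than $k_-$. Since $Q\in E(T)$,

$$\|P\|^2_{\ell^2(T')}=\langle Q,P\rangle_{T'}=-\langle Q,P\rangle_{Z'}\le e^{-\varepsilon n+o(n)}\|P\|_{\ell^2(T')}.$$

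By (12), $\sup_J|P|\le e^{-\varepsilon n+o(n)}$. Therefore $Q_0=Q-P$ lies in $E(T')$ and has modulus at most $e^{-\varepsilon n+o(n)}$ on $Z'$.

Consider the evaluations at the nodes of $Z'$ as functionals on $E(T')$. Choose among them a basis of their span with largest determinant in modulus, indexed by $Z_0$. Then $|Z_0|\le h$, and Cramer's rule shows that $U=U(T',Z_0)$ contains every node of $Z'$.

On $U$ we have $|Q_0|\le h\,e^{-\varepsilon n+o(n)}$. So $|Q|\le e^{-\varepsilon n/2}$ on $U\cap J$, and (11) shows that the measure of $U\cap J$ tends to zero. This contradicts Lemma 3 with $Z_1=Z'\setminus Z_0$. ∎

## D Proofs of the Results in Section 4

### D.1 Proof of Theorem 1

Pass to a subsequence on which $n_\ell^t/n$ and $k_\ell/n$ converge in every fixed round. Define $a_t\in[0,\infty]$ by $F(a_t)=\lim n_\ell^t/n$. Then $a_0=\infty$. Also $a_t\downarrow0$, because $F(a_t)\le d(1-p)^t$.

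Call the block *ordered at round $t$* if all its remaining weights have modulus at most $a_t+o(1)$. It is ordered at round $0$. If it is ordered and $a_t=0$, it stays ordered.

Suppose that it is ordered at round $t$ and $a_t>0$. Since $|S_t|/m\to\kappa(1-p)^t\ne1$, Proposition 4 applies. So does Proposition 6, with $a=a_t$ and $\theta=\lim k_\ell/n$. The error $n^{-r/2}$ is smaller than $e^{-Cn}$ for every $C$, and $|w(\omega_j)|=n^{O(1)}$ from above and below. Hence (i) and (ii) hold for $c^t_\ell/\|c^t_\ell\|$.

At $t=0$ we have $a=\infty$ and $\theta=\min(1,1/\kappa)$. By (5), $b=b_\kappa$ and $dG=ue^{-u^2/2}du$. Formula (6) now proves part (a).

In a general round, either $\theta=F(a_t)$ and $b=0$, or $|S_t|>m$ and $\theta=\lim k/n\ge1/\kappa$. In the second case, (5) gives $e^{-b^2/2}\ge1/\kappa$. So $b\le b_\kappa$ in every case.

We claim that the weights surviving to round $t+1$ have modulus at most

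$$\max(a_{t+1},b)+o(1).\tag{13}$$

This is immediate if the maximum equals $a_t$. Otherwise, take $\max(a_{t+1},b)<u'<u<a_t$, so that $I(u')<I(u)$. By (i) and (ii), all but $o(n)$ remaining nodes in $[-u',u']$ have a larger coefficient than every node of modulus at least $u$. There are $(F(u')-o(1))n>n_\ell^{t+1}$ such nodes. Hence no node of modulus at least $u$ survives, which proves (13).

By (13), either the block is ordered at every round, or from some fixed round onward all its weights have modulus at most $b_\kappa+o(1)$.

In the low-pass regime the first alternative holds. If $b=0$, this follows directly from (13). If $b>0$, then $\kappa>1$ and $\theta\ge1/\kappa$, and Lemma 5 gives

$$F(a_t)-F(a_{t+1})\le dp\le\frac1{3\kappa^2}<\frac{\theta^2}{\sqrt5}\le F(a_t)-F(b).$$

Thus $a_{t+1}>b$, and (13) shows that the block stays ordered.

An ordered block consists of $(F(a_t)+o(1))n$ weights of modulus at most $a_t+o(1)$. Up to $o(n)$ exceptions, these are the smallest weights of the block. This proves (c).

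Finally, for every fixed $t$ and large $n$, an iterate with at most $s_n$ features is contained in $S_t$. Since $a_t\downarrow0$, part (b) follows. ∎

### D.2 Proof of Corollary 1.1

We return to general $\sigma$. Write $\mathsf e_\omega(x)=e^{\mathrm i\omega x}$ in $L^2(\mathcal N(0,\gamma^2))$, so that $\langle\mathsf e_\omega,\mathsf e_{\omega'}\rangle=e^{-\gamma^2(\omega-\omega')^2/2}$.

Given distinct $\omega_1,\dots,\omega_s$, let $\psi_l(x)$ be $l!$ times the divided difference of $\omega\mapsto e^{\mathrm i\omega x}$ at $\omega_1,\dots,\omega_{l+1}$. The functions $\psi_0,\dots,\psi_{s-1}$ have the same span as the $\mathsf e_{\omega_j}$. The Hermite–Genocchi formula gives

$$|\psi_l(x)-(\mathrm ix)^l|\le|x|^{l+1}\max_j|\omega_j|.\tag{14}$$

**Lemma 7.** *If $\omega_1,\dots,\omega_s\le b<\xi$, the squared distance from $\mathsf e_\xi$ to the span of the $\mathsf e_{\omega_j}$ is at least $\Pr[\mathrm{Poi}(\gamma^2(\xi-b)^2)\ge s]$.*

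*Proof.* We may assume $\omega_1>\dots>\omega_s$. The optimal coefficients $u_j$ are real. Consider

$$\Phi(\omega)=\Big\langle\mathsf e_\xi-\sum_ju_j\mathsf e_{\omega_j},\ \mathsf e_\omega\Big\rangle .$$

This is a Gaussian times a real exponential sum with $s+1$ terms. It vanishes at every $\omega_j$ and is positive for large $\omega$. By Descartes' rule of signs for exponential sums, these zeros are simple, there are no others, and the coefficients alternate. So $u_j$ and $\Phi'(\omega_j)$ both have sign $(-1)^{j-1}$.

The derivative of the squared distance in $\omega_j$ is $-2u_j\Phi'(\omega_j)<0$. Contracting all frequencies toward $b$ therefore decreases the distance. By (14), applied after multiplication by $\mathsf e_{-b}$, the limit is the distance from $\mathsf e_{\xi-b}$ to the polynomials of degree less than $s$. The squared moduli of the normalized Hermite coefficients of $\mathsf e_{\xi-b}$ are the Poisson probabilities with mean $\gamma^2(\xi-b)^2$. ∎

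For (a), take the conditional expectation given $x_1$. This fixes $f$, does not increase the error, and turns the features of the other blocks into constants. By Theorem 1(b), the result is a combination of at most $s$ exponentials with frequencies at most $b_*+o_P(1)$. Lemma 7 finishes the proof.

For (b), write the least-squares problem in the basis $\psi_0,\dots,\psi_{s-1}$. Theorem 1(b) gives $\max_j|\omega_j|=o_P(1)$. By (14) and the law of large numbers, the normal equations converge in probability to the population equations for the basis $(\mathrm ix)^l$, $l<s$. These are nonsingular, so the fits converge. For $f=\mathsf e_\xi$, the Hermite computation above gives equality in (a). ∎

### D.3 Proof of Corollary 1.2

Take the conditional expectation given $x_1$ as before. Let $\Pi$ be the orthogonal projection on the span of the resulting exponentials. Lemma 7 and the Poisson Chernoff bound give, uniformly in $\omega\ge b_\kappa+\sigma$,

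$$\|\Pi\mathsf e_\omega\|^2\le\Pr[\mathrm{Poi}(2s)<s]+o_P(1)\le e^{-s/4}+o_P(1).$$

Since $\rho$ is a probability density, the same bound holds for $\|\Pi f\|^2$. On the other hand,

$$\|f\|^2=\iint_{\omega,\omega'\ge b_\kappa+\sigma}e^{-\gamma^2(\omega-\omega')^2/2}\rho(\omega)\rho(\omega')\,d\omega\,d\omega'\ge\frac{c_\kappa}{\gamma\sigma}=\frac{c_\kappa}{\sqrt{2s}}$$

for a constant $c_\kappa>0$. Therefore

$$R(f_t)\ge\|f\|^2-\|\Pi f\|^2\ge c\,s^{-1/2}-o_P(1)$$

for all $s\ge s_0$. ∎
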